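# The critical convergence order for box-constrained linear-quadratic control problems with noncompact control-to-state maps

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider box-constrained linear-quadratic control problems whose control-to-state map need not be smoothing. We assume that the linear term of the reduced objective is smooth and periodic, and that its Hessian depends smoothly on time shifts. Nothing is assumed about the solution or its switching points. Let $\kappa$ be the essential condition number of the Hessian. We prove that piecewise linear controls converge with every order below
$$\sigma(\kappa)=1+\frac2\pi\arctan\frac1{\sqrt\kappa}.$$
For every $\kappa>1$ there is a scalar problem with smooth data whose error is at least $c\,h^{\sigma(\kappa)}$. Systems with a single delay on an infinite horizon come arbitrarily close to the same barrier, even for splines with free knots and free degrees. The proof rests on the exact norm of $z\mapsto|z|$ in the homogeneous Sobolev seminorm of order $s\in(1,3/2)$, which we show to be $\tan(\pi(2s-1)/4)$.

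**Keywords:** Linear-quadratic optimal control, control constraints, error estimates, delay systems, fractional Sobolev spaces, sharp constants.

**AMS subject classification:** 49N10, 49M25, 49N60, 46E35

## 1 Introduction

Our subject is the problem

$$(P)\begin{cases}\min\quad J(u)=\frac12\|Su-y_d\|_Y^2+\frac\nu2\|u\|^2\\ \text{subject to } u\in U_{ad}=\{u\in U\mid a\le u\le b\ \text{ componentwise a.e.}\}.\end{cases}$$

Here $U=L^2(0,T;E)$ with $E=\mathbb R^m$ or $E=\ell^2$, and $S$ is a bounded linear operator from $U$ into a Hilbert space $Y$. We take $\nu>0$ and $-\infty\le a<b\le\infty$, with $a\le0\le b$ if $E=\ell^2$. Let $U_h\subset U$ consist of the continuous functions that are linear between the points $t_i=ih$, $h=T/n$. The discrete problem is

$$(P_h)\qquad \min\ J(u)\quad\text{subject to } u\in U_{ad}\cap U_h .$$

The two solutions are denoted by $\bar u$ and $u_h$.

For scalar controls, Rösch [19] proved $\|\bar u-u_h\|\le ch^{3/2}$, improving on the order $h$ of piecewise constant controls (Falk [6]). His theorem admits every bounded $S$. It assumes, however, that the optimal control and the adjoint state are Lipschitz continuous and piecewise $C^2$ with finitely many pieces.

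Later work concentrated on elliptic and parabolic equations, where $S$ is smoothing. Related structural assumptions appear in Meyer/Rösch [14], Becker/Vexler [2] and Apel/Mateos/Pfefferer/Rösch [1]. Casas [5] obtained $o(h)$ without them, and Hinze [9] avoided discretizing the control. In all these works the state equation makes the adjoint state smoother than the control.

This gain is absent for delay systems, for networks of waves (see Hastir/Jacob/Zwart [8] for their unconstrained theory), and for elliptic problems with observation of boundary gradients. A kink of the control then reappears in the adjoint state, where it can produce further kinks. We ask which order can be guaranteed from the data alone.

The answer depends on the conditioning of the problem. Suppose that $S^*y_d$ is smooth and periodic and that $S^*S$ depends smoothly on cyclic time shifts. Then every order below
$$\sigma(\kappa)=1+\frac2\pi\arctan\frac1{\sqrt\kappa}\tag{1.1}$$
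is attained, where $\kappa\le1+\|S\|^2/\nu$ is the essential condition number of $S^*S+\nu I$. No larger order holds for the whole class. Compact operators have $\kappa=1$, so $3/2$ is the end point of a continuous scale of critical orders. In the worst case the gain over order one is only about $2\sqrt\nu/(\pi\|S\|)$ for small $\nu$. We leave open whether an upper bound holds at the exponent $\sigma(\kappa)$ itself.

The main tool is a sharp inequality for the modulus. Bourdaud/Meyer [4] and Oswald [17] showed that $z\mapsto|z|$ is bounded in $H^s$ for $1<s<3/2$. Musina/Nazarov [16] studied the increase of the seminorm in this range. For functions with one sign change, the best constant is governed by the classical norm of the Hilbert transform with a power weight, see Gohberg/Krupnik [7]. We prove that arbitrarily many sign changes do not increase this constant. To our knowledge this is new.

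We combine the inequality with the reflected form of the optimality condition from Lions/Mercier [11]. The resulting contraction argument is in the spirit of Meyers [15]. An exponent similar to (1.1) occurs in the Hölder theory of Piccinini/Spagnolo [18].

Section 2 states the optimality conditions and the results. Section 3 proves the modulus inequality and further auxiliary estimates. The error estimate follows in section 4, and section 5 contains the examples that show its sharpness.

## 2 Optimality conditions and main results

Put $A=S^*S+\nu I$ and $f=S^*y_d$. Let $P$ be the componentwise projection onto $[a,b]$, and let $Q(z)=2P(z)-z$. In each component, $Q$ is a continuous function with slopes $\pm1$.

**Lemma 1** *The solutions $\bar u\in U_{ad}$ and $u_h\in U_{ad}\cap U_h$ are characterized by*
$$(A\bar u-f,u-\bar u)\ge0\qquad\forall u\in U_{ad},\tag{2.1}$$
$$(Au_h-f,u-u_h)\ge0\qquad\forall u\in U_{ad}\cap U_h.\tag{2.2}$$
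*For $\gamma>0$ let $R=(\gamma-A)(\gamma+A)^{-1}$ and $g=2(\gamma+A)^{-1}f=(f+Rf)/\gamma$. Then $\|R\|<1$, and the unique solution $z\in U$ of*
$$z=RQ(z)+g\tag{2.3}$$
*satisfies*
$$\bar u=\tfrac12\big(z+Q(z)\big),\qquad A\bar u-f=\gamma(\bar u-z).\tag{2.4}$$

*Proof:* The variational inequalities follow from convexity. Since $A$ is bounded, self-adjoint and $A\ge\nu I$, we have $\|R\|<1$. Thus (2.3) is a contractive fixed point equation.

Define $z=\bar u-(A\bar u-f)/\gamma$. Inequality (2.1) says that $\bar u=P(z)$, which gives (2.4) and $(\gamma+A)\bar u=\gamma Q(z)+f$. Inserting this into $z=2\bar u-Q(z)$ yields (2.3). □

We extend elements of $U$ periodically and write $\Theta_\tau w=w(\cdot+\tau)$. For $w$ with Fourier coefficients $w_k$ let
$$[w]_s^2=T\sum_k|2\pi k/T|^{2s}\|w_k\|_E^2 .$$
The space $H^s$ consists of all $w\in U$ with $[w]_s<\infty$. On the real line we use $[w]_s^2=\frac1{2\pi}\int|\xi|^{2s}|\hat w|^2d\xi$ and the associated bilinear form $\langle\cdot,\cdot\rangle_s$. In both settings $[w]_{1+\alpha}=[w']_\alpha$, and for $0<\alpha<1$
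$$[v]_\alpha^2=\frac{k_\alpha}2\int_{\mathbb R}\frac{\|\Theta_\tau v-v\|^2}{|\tau|^{1+2\alpha}}\,d\tau,\qquad k_\alpha=\frac{\Gamma(2\alpha+1)\sin\pi\alpha}{\pi}.\tag{2.5}$$
For vectors, $|w|$ always denotes the componentwise modulus.

**Assumption (H1):** The map $\tau\mapsto\Theta_\tau A\Theta_{-\tau}$ is of class $C^2$ in the operator norm.

**Assumption (H2):** The function $f$ belongs to $H^{3/2}$.

Assumption (H1) holds for every time-invariant system in the periodic regime, because $A$ then commutes with the shifts. It also holds for multiplication by smooth periodic coefficients and for classical pseudodifferential operators of order at most zero on a closed curve. It is preserved by sums, products, adjoints and inverses.

Certain initial value problems are included as well. Let $S_0,S_1$ be matrices and
$$(Su)(t)=S_0u(t)+S_1u(t-1)\quad(t>0),\qquad u(t)=0\quad(t<0).\tag{2.6}$$
This describes boundary control and boundary observation of transport equations on lines of length one. We identify $u\in L^2(0,\infty;\mathbb R^m)$ with $(u(\cdot+j))_{j\ge0}\in L^2(0,1;\ell^2)$. Then $A$ acts only on the components, and (H1) holds.

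Let $\gamma_-$ and $\gamma_+$ be the minimum and the maximum of the essential spectrum of $A$. The *essential condition number* is $\kappa=\gamma_+/\gamma_-$.

**Theorem 1** *Let (H1) and (H2) hold, and let $1<s<\sigma(\kappa)$. Then $\bar u\in H^s$ and*
$$\|\bar u-u_h\|\le c\,h^s\tag{2.7}$$
*with a constant independent of $h$.*

**Theorem 2** *For every $\kappa>1$ there is a problem (P) with $E=\mathbb R$, bounds $\pm1$ and essential condition number $\kappa$ that has the following properties. The operator $A$ commutes with the shifts, $f$ is periodic and of class $C^\infty$, and*
$$\|\bar u-v\|\ge c_r\,h^{\sigma(\kappa)},\qquad c_r>0,$$
*for all small $h$ and all piecewise polynomials $v$ of degree at most $r$ on the uniform grid.*

In this example the control has four singular points, which a graded grid could resolve. The next result excludes such remedies in general. By the *size* of a scalar piecewise polynomial we mean the sum of (degree $+\,1$) over its pieces. The knots are arbitrary, and continuity is not required.

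**Theorem 3** *Let $\kappa_0>1$ and $s>\sigma(\kappa_0)$. There are a system (2.6) on $(0,\infty)$, a number $\nu>0$ with $1+\|S\|^2/\nu\le\kappa_0$, and a smooth target $y_d$ with compact support such that the problem with the constraint $u\ge0$ satisfies (H1), (H2) and the following.*

*(i) The optimal control is Lipschitz continuous, and piecewise $C^\infty$ on bounded intervals.*

*(ii) There is $c>0$ such that $\|\bar u-v\|\ge cN^{-s}$ for all $N\ge1$ and all $v$ whose components are piecewise polynomials of size at most $N$ on each interval $(j,j+1)$.*

The exponent (1.1) comes from the following inequality.

**Theorem 4** *Let $1<s<3/2$. Every real-valued $z$ of class $H^s$, on the line or periodic, satisfies*
$$\big[\,|z|\,\big]_s\le C_s\,[z]_s,\qquad C_s=\tan\frac{\pi(2s-1)}4.\tag{2.8}$$
*In both settings the constant is the best possible.*

Theorem 4 is proved in section 3, Theorem 1 in section 4, and Theorems 2 and 3 in section 5.

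## 3 Auxiliary results

In this section
$$1<s<\tfrac32,\qquad\alpha=s-1\in(0,\tfrac12),\qquad\beta=s-\tfrac12\in(\tfrac12,1).$$
The constant in (2.8) can be written as
$$C_s=\tan\frac{\pi\beta}2=\frac{1+\tan(\pi\alpha/2)}{1-\tan(\pi\alpha/2)}=\Big(\frac{1+\sin\pi\alpha}{1-\sin\pi\alpha}\Big)^{1/2}.\tag{3.1}$$
To an interval $I=(p,q)$ we attach the weight
$$\omega_I(x)=\Big(\frac{(x-p)(q-x)}{q-p}\Big)^\beta\le\operatorname{dist}(x,\partial I)^\beta,\qquad x\in I.$$

**Lemma 2** *Let $w$ be continuous and piecewise linear on $\mathbb R$, and let it vanish outside $I=(p,q)$. Then*
$$[w]_s^2\ge\frac{\Gamma(\beta+1)^2}\pi\int_I\frac{w^2}{\omega_I}\Big((x-p)^{-\beta-1}+(q-x)^{-\beta-1}\Big)dx.\tag{3.2}$$

*Proof:* By scaling we may take $I=(0,1)$. Put $d=x(1-x)$ and $\omega=d^\beta$. We use the sharp Hardy inequality of Bogdan/Dyda [3] in the form
$$[V]_\alpha^2\ge\frac{\Gamma(\alpha+1/2)^2}\pi\int_0^\infty V^2X^{-2\alpha}\,dX,\qquad V\in C_c^\infty(0,\infty),$$
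where the seminorm is taken on the whole line.

We transfer it to $I$ by a Möbius map, a device also used by Loss/Sloane [12]. For every Möbius map $\phi$, the seminorm $[\cdot]_\alpha$ is invariant under $v\mapsto|\phi'|^{1/2-\alpha}v\circ\phi$. This is the dual form of the conformal invariance of the Riesz energy with kernel $|x-y|^{2\alpha-1}$, see Lieb [10]. For $x=\phi(X)=X/(1+X)$ we have $X\phi'(X)=d(x)$. Hence
$$[v]_\alpha^2\ge\frac{\Gamma(\beta)^2}\pi\int_0^1v^2d^{-2\alpha}\,dx\tag{3.3}$$
for $v\in C_c^\infty(0,1)$. By density, (3.3) also holds for $v=w'$.

Next we expand $\int d^{-2\alpha}(w'-w\omega'/\omega)^2\,dx\ge0$ and integrate by parts. The boundary terms are $O(d^{1-2\alpha})$ and vanish. This gives
$$\int_0^1(w')^2d^{-2\alpha}\,dx\ge-\int_0^1\frac{w^2}\omega\,(d^{-2\alpha}\omega')'\,dx.\tag{3.4}$$
We have $d^{-2\alpha}\omega'=\beta d^{-\beta}d'$, $(d')^2=1-4d$ and $d''=-2$. Since $4-2/\beta\le2\beta$, it follows that
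$$-(d^{-2\alpha}\omega')'=\beta^2d^{-\beta-1}\big(1-(4-2/\beta)d\big)\ge\beta^2d^{-\beta-1}(1-2\beta d).$$
Concavity gives $x^\beta\le1-\beta(1-x)$, and therefore $x^{\beta+1}+(1-x)^{\beta+1}\le1-2\beta d$. Consequently
$$-(d^{-2\alpha}\omega')'\ge\beta^2\big(x^{-\beta-1}+(1-x)^{-\beta-1}\big).$$
Together with (3.3), (3.4) and $\beta\Gamma(\beta)=\Gamma(\beta+1)$, this proves (3.2). □

The next bound does not depend on the number or the position of the intervals.

**Lemma 3** *Let $I_1,\dots,I_N$ be disjoint bounded open intervals. Let $w_i\ge0$ be continuous, piecewise linear and zero outside $I_i$. Then $\langle w_i,w_j\rangle_s\ge0$ for $i\ne j$, and*
$$\sum_{i\ne j}\langle w_i,w_j\rangle_s\le\sin(\pi\alpha)\sum_i[w_i]_s^2.\tag{3.5}$$

*Proof:* For $i\ne j$, formula (2.5) and one integration by parts in each variable give
$$\langle w_i,w_j\rangle_s=-k_\alpha\iint\frac{w_i'(x)w_j'(y)}{|x-y|^{1+2\alpha}}\,dx\,dy=c_*\iint\frac{w_i(x)w_j(y)}{|x-y|^{2\beta+2}}\,dx\,dy,$$
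where $c_*=\Gamma(2\beta+2)\sin(\pi\alpha)/\pi$. All integrals converge absolutely, because $2\alpha<1$ and $w_i(x),w_j(y)\le c|x-y|$ on $I_i\times I_j$. This proves the nonnegativity.

The arithmetic-geometric mean inequality and symmetry in $i,j$ yield
$$\sum_{i\ne j}\langle w_i,w_j\rangle_s\le c_*\sum_i\int_{I_i}\frac{w_i(x)^2}{\omega_{I_i}(x)}\sum_{j\ne i}\int_{I_j}\frac{\omega_{I_j}(y)}{|x-y|^{2\beta+2}}\,dy\,dx.$$
Fix $x\in I_i=(p,q)$. On every interval $I_j$ to the right of $I_i$ we have $\omega_{I_j}(y)\le(y-q)^\beta$. Together, these intervals contribute to the inner sum at most
$$\int_q^\infty\frac{(y-q)^\beta}{(y-x)^{2\beta+2}}\,dy=\frac{\Gamma(\beta+1)^2}{\Gamma(2\beta+2)}\,(q-x)^{-\beta-1}.$$
The intervals to the left satisfy the same bound with $x-p$ in place of $q-x$. Now Lemma 2 gives (3.5). □

For the lower bounds we need one explicit function. Let $\mathcal H$ be the Hilbert transform of $2\pi$-periodic functions, that is, the Fourier multiplier $-i\operatorname{sign}k$.

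**Lemma 4** *The function $\psi(r)=\sin(\pi\beta/2)\,\sin r\,|\tan(r/2)|^{\beta-1}$ is the unique solution in $L^2(0,2\pi)$ of*
$$\psi=-C_s^{-1}\,\mathcal H|\psi|+\sin r.\tag{3.6}$$
*For large $|k|$, the $k$-th Fourier coefficient of $|\psi|$ has modulus at least $c|k|^{-1-\beta}$, $c>0$. In particular, $|\psi|\notin H^s$.*

*Proof:* Uniqueness follows from $C_s>1$. The function
$$F(\zeta)=\frac{(1-\zeta)^\beta(1+\zeta)^{2-\beta}-(1-\zeta^2)}{2\zeta}$$
is holomorphic in the unit disc and continuous on its closure. Its Taylor coefficients are real. For $0<r<\pi$,
$$F(e^{ir})=e^{-i\pi\beta/2}\sin r\,\tan^{\beta-1}(r/2)+i\sin r .$$
Hence $\operatorname{Re}F=C_s^{-1}|\psi|$ and $\operatorname{Im}F=\sin r-\psi$ on the whole circle. The identity $\mathcal H\operatorname{Re}F=\operatorname{Im}F$ is (3.6).

By Darboux's theorem on algebraic singularities [20, Theorem 8.4], the point $\zeta=1$ contributes $2^{1-\beta}k^{-1-\beta}(1+o(1))/\Gamma(-\beta)$ to the $k$-th Taylor coefficient of $F$. The point $\zeta=-1$ contributes $O(k^{\beta-3})$, which is of smaller order. This gives the lower bound. The last assertion follows from $2s-2-2\beta=-1$. □

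*Proof of Theorem 4:* First let $z$ be continuous, piecewise linear and compactly supported on the line. Let $I_i$ be the components of $\{z\ne0\}$ and $w_i=|z|1_{I_i}$. Then $|z|=\sum w_i$ and $z=\sum\pm w_i$. With $D=\sum[w_i]_s^2$, Lemma 3 gives
$$[\,|z|\,]_s^2\le(1+\sin\pi\alpha)D,\qquad[z]_s^2\ge(1-\sin\pi\alpha)D.$$
By (3.1), this is (2.8). Such functions are dense in $H^s(\mathbb R)$, and $[\cdot]_s$ is lower semicontinuous under $L^2$ convergence. Hence (2.8) holds on the line.

Now let $z$ be periodic. Choose a Schwartz function $\chi\ge0$, $\chi\ne0$, whose Fourier transform has compact support. Put $\chi_L=\chi(\cdot/L)$. For large $L$ and every periodic $w\in L^2$,
$$\frac1L[\chi_Lw]_s^2=\sum_k|w_k|^2\,\frac1{2\pi}\int\Big|\frac{2\pi k}T+\frac\xi L\Big|^{2s}|\hat\chi(\xi)|^2\,d\xi.$$
Apply the inequality on the line to $\chi_Lz$ and let $L\to\infty$. Fatou's lemma on the left and dominated convergence on the right give the periodic inequality with the same constant.

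By this transfer and a scaling, it suffices to prove optimality for the period $2\pi$. Suppose that (2.8) holds there with a constant $C<C_s$. The iterates $\psi_0=0$, $\psi_{n+1}=-C_s^{-1}\mathcal H|\psi_n|+\sin r$ converge to $\psi$ in $L^2$. They satisfy $[\psi_{n+1}]_s\le(C/C_s)[\psi_n]_s+c$. Thus $[\,|\psi_n|\,]_s$ is bounded and $|\psi|\in H^s$, contrary to Lemma 4. □

A second bound on the control only adds a term of lower order.

**Lemma 5** *Let $z\in H^s$ be periodic and real-valued with $\|z'\|\le\Lambda$. Then*
$$[Q(z)]_s\le C_s[z]_s+c\,\|z'\|,\tag{3.7}$$
*where $c$ depends only on $s,T,\Lambda$ and $b-a$. If one bound is infinite, we may take $c=0$.*

*Proof:* If one bound is infinite, $Q(z)$ equals $a+|z-a|$, $b-|z-b|$ or $z$, and Theorem 4 applies.

Otherwise choose $\ell>0$ with $\Lambda\sqrt\ell<b-a$. Take finitely many smooth periodic $\chi_j\ge0$ with $\sum\chi_j^2=1$, each supported in an arc of length $\ell$. On such an arc $z$ takes at most one of the values $a,b$. Let $r_j$ be a point of the $j$-th arc where it does so, or any point of the arc if there is none. Put
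$$z_j=\chi_j\,(z-z(r_j)),\qquad y_j=\chi_j\,\big(Q(z)-Q(z(r_j))\big).$$
Then $y_j=\pm|z_j|$ or $y_j=\pm z_j$. In either case $[y_j]_s\le C_s[z_j]_s$.

For any function $v$,
$$\sum_j\big(\chi_j(x)v(x)-\chi_j(y)v(y)\big)^2=(v(x)-v(y))^2+v(x)v(y)\sum_j(\chi_j(x)-\chi_j(y))^2 .$$
By (2.5), the quantities $\sum_j[\chi_jv]_\alpha^2$ and $[v]_\alpha^2$ are finite together and differ by at most $c\|v\|^2$. For $w\in H^1$ we also have $[\chi_j'(w-w(r_j))]_\alpha\le c\|w'\|$. Taking $v=w'$, we see that
$$[w]_s\quad\text{and}\quad\Big(\sum_j[\chi_j(w-w(r_j))]_s^2\Big)^{1/2}$$
are finite together and differ by at most $c\|w'\|$. We use this for $w=z$ and for $w=Q(z)$. Since $\|Q(z)'\|\le\|z'\|$, inequality (3.7) follows. □

From now on $R$ is the operator of Lemma 1 with $\gamma=\sqrt{\gamma_-\gamma_+}$, and
$$\rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

**Lemma 6** *Let (H1) hold and let $\rho_1>\rho$. Then*
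$$\|(Rw)'\|\le\|R\|\,\|w'\|+c\|w\|\qquad\forall w\in H^1,\tag{3.8}$$
$$[Rw]_s\le\rho_1[w]_s+c\|w\|_{H^1}\qquad\forall w\in H^s.\tag{3.9}$$

*Proof:* By (H1), $R_\tau=\Theta_\tau R\Theta_{-\tau}$ is of class $C^2$ in $\tau$. Let $\dot R$ be its derivative at $\tau=0$. Differentiating $\Theta_\tau Rw=R_\tau\Theta_\tau w$ gives
$$(Rw)'=Rw'+\dot Rw,$$
and hence (3.8). The conjugates of $\dot R$ are of class $C^1$ in $\tau$. So the same argument shows that $\dot R$ is bounded in $H^1$, and $[\dot Rw]_\alpha\le c\|w\|_{H^1}$.

The essential spectrum of the self-adjoint operator $R$ lies in $[-\rho,\rho]$. Thus $R$ is a compact perturbation of an operator of norm at most $\rho$. Let $\Pi$ be the projection onto the Fourier modes $|k|\le k_0$. For large $k_0$ we have $\|R(I-\Pi)\|\le\rho_1$. The same holds for every $R_\tau$, because $\Pi$ commutes with the shifts. The identity
$$(\Theta_\tau-I)Rv=R_\tau(\Theta_\tau-I)v+(R_\tau-R)v$$
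now gives
$$\|(\Theta_\tau-I)Rv\|\le\rho_1\|(\Theta_\tau-I)v\|+c\min(1,|\tau|)\|v\|.$$
By (2.5) and Minkowski's inequality, $[Rv]_\alpha\le\rho_1[v]_\alpha+c\|v\|$. With $v=w'$ we obtain (3.9). □

## 4 Error estimates

The passage from regularity to an error estimate follows Rösch's comparison of the mass matrix with its lumped form [19]. We carry it out for fractional regularity.

**Lemma 7** *Let $1<s<3/2$. If $\bar u$ and $\mu=A\bar u-f$ belong to $H^s$, then*
$$\nu\|\bar u-u_h\|\le c\,h^s\big(\|A\|\,[\bar u]_s+[\mu]_s\big).$$

*Proof:* Let $I_h$ denote nodal interpolation and $K_i=(t_{i-1},t_i)$. Poincaré's inequality gives
$$\|w-I_hw\|_{L^2(K_i)}^2\le h\iint_{K_i\times K_i}\|w'(x)-w'(y)\|_E^2\,dx\,dy.$$
Summing and using (2.5), we get
$$\|w-I_hw\|\le ch^s[w]_s.\tag{4.1}$$

The function $v=I_h\bar u$ is admissible for $(P_h)$. With $e=u_h-v$, inequality (2.2) reads $(A(u_h-\bar u)+\mu,e)\le0$. Hence
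$$\nu\|e\|^2\le(Ae,e)\le\|A\|\,\|\bar u-v\|\,\|e\|+\|\mu-I_h\mu\|\,\|e\|-(I_h\mu,e).\tag{4.2}$$
Write $\mu_i=\mu(t_i)$ and $e_i=e(t_i)$. Since $\bar u$ and $\mu$ are continuous, (2.1) holds at every point, so $(\mu_i,e_i)_E\ge0$. With the positive weights $d_i$ of the trapezoidal rule,
$$(I_h\mu,e)=\sum_{i=0}^nd_i(\mu_i,e_i)_E+\frac h6\sum_{i=0}^n(\delta_i,e_i)_E .$$
Here $\delta_i=\mu_{i-1}-2\mu_i+\mu_{i+1}$ for $0<i<n$, while $\delta_0=\mu_1-\mu_0$ and $\delta_n=\mu_{n-1}-\mu_n$. It follows that
$$-(I_h\mu,e)\le c\Big(h\sum_i\|\delta_i\|_E^2\Big)^{1/2}\|e\|.\tag{4.3}$$

For an interior index,
$$\|\delta_i\|_E^2\le\iint_{K_{i+1}\times K_i}\|\mu'(x)-\mu'(y)\|_E^2\,dx\,dy.$$
By (2.5), these terms sum to at most $ch^{2s-1}[\mu]_s^2$. The embedding $H^s\subset C^{s-1/2}$ gives the same bound for $\|\delta_0\|_E^2$ and $\|\delta_n\|_E^2$. The assertion follows from (4.1)–(4.3) and the triangle inequality. □

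*Proof of Theorem 1:* Let $\alpha=s-1$. By (3.1),
$$\rho\,C_s<1\iff\sqrt\kappa\,\tan\frac{\pi\alpha}2<1\iff s<\sigma(\kappa).\tag{4.4}$$
We can therefore choose $\rho_1>\rho$ with $\rho_1C_s<1$. By (H2) and Lemma 6, $g\in H^s$.

The iterates
$$z_0=0,\qquad z_{k+1}=RQ(z_k)+g$$
converge in $U$ to the solution $z$ of (2.3). In particular, they are bounded in $U$. Estimate (3.8) gives
$$\|z_{k+1}'\|\le\|R\|\,\|z_k'\|+c .$$
Since $\|R\|<1$, there is $\Lambda$ with $\|z_k'\|\le\Lambda$ for all $k$.

The same bound holds for each scalar component of $z_k$. Thus Lemma 5 applies to all components with one constant. Minkowski's inequality in $E$ yields $[Q(z_k)]_s\le C_s[z_k]_s+c\Lambda$. By (3.9) and induction, $z_k\in H^s$ and
$$[z_{k+1}]_s\le\rho_1C_s\,[z_k]_s+c .$$
Hence $[z_k]_s$ is bounded, and so is $[Q(z_k)]_s$. By lower semicontinuity, $z$ and $Q(z)$ belong to $H^s$. Now (2.4) shows that $\bar u,\mu\in H^s$, and Lemma 7 gives (2.7). □

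**Remark 1** *Suppose that $A$ commutes with the shifts and that one bound is infinite. Put $\kappa_0=1+\|S\|^2/\nu$ and use $\gamma=\nu\sqrt{\kappa_0}$. Then all terms of lower order disappear, and $[g]_s\le2[f]_s/(\gamma+\nu)$. The proof gives*
$$[\bar u]_s\le\frac{[f]_s}{\nu\big(1-\sqrt{\kappa_0}\,\tan\frac{\pi(s-1)}2\big)},\qquad1<s<\sigma(\kappa_0).$$
*No bound on single components is needed here. In this case $E$ may therefore be any $L^2$ space over a finite measure, for instance over the boundary of a spatial domain.*

**Remark 2** *Assumption (H1) cannot simply be omitted. Let $T=1$ and $(Su)(t)=u(t)+u(t-2/3)$, where $u(t)=0$ for $t<0$. For $f=1$ and inactive bounds, $\bar u$ is a nonconstant step function. The cut at the ends of the horizon thus produces jumps even without constraints.*

## 5 Examples

### 5.1 A scalar problem

*Proof of Theorem 2:* Let $T=2\pi$, $\beta=\sigma(\kappa)-\frac12$ and $\vartheta=\sin\pi\beta$. Then $(1+\vartheta)/(1-\vartheta)=\kappa$. Write $\Theta=\Theta_{-\pi/2}$, choose $0<\nu<1-\vartheta$, and define
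$$Su=\Big(\sqrt{\vartheta/2}\,(\mathcal Hu-\Theta u),\ \sqrt{1-\vartheta-\nu}\;u\Big)\in Y=U\times U .$$
The operator $A$ is the Fourier multiplier with values $1-\vartheta\sin(|k|\pi/2)$ for $k\ne0$ and $1-\vartheta/2$ for $k=0$. Its essential condition number is $\kappa$.

Call a function $w$ *symmetric* if $w(-t)=w(t)$ and $w(t+\pi)=-w(t)$. The operator $A$ preserves this property. Symmetric functions contain only odd modes, so $A$ acts on them as $I+\vartheta\mathcal H\Theta$. Choose continuous symmetric functions $\bar u$ and $\mu$ as follows.

- On $[-\pi/4,\pi/4]$ let $\bar u=1$. On $(\pi/4,3\pi/4)$ let $\bar u$ be smooth with values in $(-1,1)$, and let $\bar u(\pi/4+x)=1-x^\beta$ for small $x>0$.
- On $[\pi/4,3\pi/4]$ let $\mu=0$. On $(-\pi/4,\pi/4)$ let $\mu$ be smooth and negative, and let $\mu(\pi/4-x)=\cos(\pi\beta)\,x^\beta$ for small $x>0$.

The second choice is possible because $\cos\pi\beta<0$. Put $f=A\bar u-\mu$ and $y_d=(0,f/\sqrt{1-\vartheta-\nu})$. Then $f=S^*y_d$. The signs of $\mu$ give (2.1), so $\bar u$ is the optimal control.

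We claim that $f$ is smooth. The Hilbert transform does not enlarge the singular support. By symmetry, it suffices to look near $t=\pi/4$. With $x=t-\pi/4$ and $x_\pm=\max(\pm x,0)$ we have there
$$\bar u=1-x_+^\beta,\qquad\Theta\bar u=1-x_-^\beta,\qquad\mu=\cos(\pi\beta)\,x_-^\beta .$$
The Fourier transform of $(x+i0)^\beta=x_+^\beta+e^{i\pi\beta}x_-^\beta$ is supported in $[0,\infty)$. Multiply this function by a smooth cut-off with small support that equals one near zero, and call the product $G$. The Fourier coefficients of $G$ decay rapidly as $k\to-\infty$, so $\mathcal HG+iG$ is smooth. Taking imaginary parts, we find near $x=0$ that
$$\vartheta\,\mathcal H\Theta\bar u=x_+^\beta+\cos(\pi\beta)\,x_-^\beta+\text{a smooth function}.$$
The singular terms in $f=\bar u+\vartheta\mathcal H\Theta\bar u-\mu$ cancel, which proves the claim.

Finally, $[\pi/4,\pi/4+2h]$ contains a full grid cell. The distance in $L^2(\xi,\xi+1)$ from $x^\beta$ to the polynomials of degree at most $r$ is positive and continuous in $\xi\in[0,1]$. Scaling gives $\|\bar u-v\|\ge c_rh^{\beta+1/2}=c_rh^{\sigma(\kappa)}$. □

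**Remark 3** *Let $y$ be harmonic in the unit disc, with normal derivative $u$ minus its mean value. Its tangential derivative is $-\mathcal Hu$. The example is therefore a Neumann boundary control problem with an observation built from boundary derivatives.*

### 5.2 A system with one delay

We construct an optimal control whose oscillations multiply by a large factor $K$ in each unit of time. Their amplitude shrinks only by a factor close to $K^{-\sigma(\kappa_0)}$. Multiplying oscillations by composition is a familiar device, see Telgarsky [21]. Solution paths with exponentially many kinks occur in Mairal/Yu [13]. Here the amplitudes must in addition be optimal for a prescribed condition number.

*Proof of Theorem 3:* Choose $1<s_0<\sigma(\kappa_0)<s_1<3/2$ so close to $\sigma(\kappa_0)$ that
$$s_1(1+1/s_0)<1+s.\tag{5.1}$$
In this proof let $\rho=(\sqrt{\kappa_0}-1)/(\sqrt{\kappa_0}+1)$ and $\rho'=1/C_{s_1}$. By (4.4) and the strict monotonicity of $C_s$, we have $\rho'<\rho$. Put $\varepsilon=(\rho-\rho')/6$.

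*1. An oscillating map.* For $(\eta,x)\in\mathbb R^2$, let $W(\eta,x)\in L^2(0,2\pi)$ be the solution of
$$W=-\rho'\mathcal H|W|+\eta\sin r-x\cos r .$$
Let $K$ be a large integer, and put $r_k=k\pi/(4K)$ and $\tau_k=\tan r_k$ for $0\le k\le K$. Lemma 4 with the exponent $s_1$ gives $W(1,\tau_k)=\psi(\cdot-r_k)/\cos r_k$.

We use Parseval's identity and keep only the frequencies $8K\le l<16K$. For real numbers $c_k$ this gives
$$\Big\|\sum_kc_k|\psi|(\cdot-r_k)\Big\|^2\ge cK^{-2s_1-1}\sum_{l=8K}^{16K-1}\Big|\sum_kc_ke^{-ilr_k}\Big|^2=8c\,K^{-2s_1}\sum_kc_k^2.\tag{5.2}$$

Let $\Pi$ be the orthogonal projection onto the step functions on $n_1$ equal arcs. We identify these functions isometrically with $\mathbb R^{n_1}$, preserving the modulus. Let $\widetilde W(\eta,x)$ solve
$$\widetilde W=-\rho'\,\Pi\mathcal H|\widetilde W|+\Pi(\eta\sin r-x\cos r).$$
Then $\|\widetilde W-W\|\le\|W-\Pi W\|/(1-\rho')$, which tends to zero as $n_1\to\infty$. By (5.2), for large $n_1$ the vectors $Y_k=|\widetilde W(1,\tau_k)|$ satisfy
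$$\Big\|\sum_kc_kY_k\Big\|\ge\delta\Big(\sum_kc_k^2\Big)^{1/2},\qquad\delta=c_0K^{-s_1},$$
where $c_0\in(0,1]$ is independent of $K$.

Let $n_2>K$ be a power of two. The columns of a Hadamard matrix provide orthonormal vectors $o_0,\dots,o_K\in\mathbb R^{n_2}$ with entries $\pm n_2^{-1/2}$. They all have the same modulus $o$, which is a unit vector. By the last estimate there is a matrix $L$ with $\|L\|\le1$ such that $LY_k=\delta o_k$ for odd $k$ and $LY_k=0$ for even $k$. Define
$$\Phi(\eta,x)=o\cdot\big|L|\widetilde W(\eta,x)|\big| .$$
This function is nonnegative, continuous and positively homogeneous, and
$$\Phi(1,\tau_k)=\delta\quad(k\text{ odd}),\qquad\Phi(1,\tau_k)=0\quad(k\text{ even}).\tag{5.3}$$
Both $\widetilde W$ and $\Phi$ are piecewise linear with finitely many pieces, since each sign pattern leads to a uniquely solvable linear system.

Put $\lambda=\varepsilon^3\delta$. By (5.1) we can fix $K$ so large that
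$$K\lambda^{1+1/s_0}\ge K^{-s}.\tag{5.4}$$

*2. A delay equation.* Choose $\chi\in C_c^\infty(0,1)$ with $0\le\chi\le1$ and $\chi=1$ on $[1/3,2/3]$. We seek $w=(w_1,w_2,\eta,x,Z,V)$, equal to zero for $t<0$, such that
$$\begin{aligned}
w_1(t)&=\chi(t),\qquad w_2(t)=\chi(t)(3t-1)^2,\\
\eta(t)&=\varepsilon|w_1(t-1)|+\lambda|\eta(t-1)|,\\
x(t)&=\varepsilon|w_2(t-1)|+\varepsilon\,o\cdot|V(t-1)|,\\
Z(t)&=-\rho'\,\Pi\mathcal H|Z(t)|+\varepsilon\,\Pi\big(|\eta(t)|\sin r-|x(t)|\cos r\big),\\
V(t)&=\varepsilon L|Z(t)|.
\end{aligned}$$
This system has the form
$$w=B|w|+g_0,\qquad(Bp)(t)=B_0p(t)+B_1p(t-1).\tag{5.5}$$
The matrices $B_0$ and $B_1$ have their nonzero entries in different rows. Their first two rows vanish, and only the first two components of $g_0$ are nonzero. Adding the norms of the blocks gives
$$\|B_0+B_1\|\le\rho'+(4+\sqrt\pi)\varepsilon\le\rho .$$
The delay is an isometry of $L^2(0,\infty)$, so $\|Bp\|=\|(B_0+B_1)p\|\le\rho\|p\|$. Thus (5.5) has a unique solution in $L^2(0,\infty)$.

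For fixed $t\in[0,1]$, the sequence $(w(t+j))_{j\ge0}$ solves a contractive equation in $\ell^2$ with datum $g_0(t)$. Hence $w$ vanishes near the integers and is Lipschitz continuous. On $(j,j+1)$, the value $w(t+j)$ is $\chi(t)$ times a piecewise affine function of $(3t-1)^2$ with finitely many pieces. So $w$ is piecewise $C^\infty$ on bounded intervals.

*3. The control problem.* Let the control be $u=(u^+,u^-)$, where each part has as many components as $w$. Put $p=u^++u^-$ and $q=u^+-u^-$. Let $M$ be the positive semidefinite square root of $\rho^2I-(B_0+B_1)^T(B_0+B_1)$. Define
$$Su=\Big(\sqrt\rho\,q-\frac{Bp}{\sqrt\rho},\ \sqrt{\frac{1-\rho}\rho}\,Mp\Big),\qquad y_d=\Big(\frac{g_0}{\sqrt\rho},0\Big),\qquad\nu=(1-\rho)^2 .$$
This operator has the form (2.6). Since $(Bp,g_0)=0$, we have $f=(g_0,-g_0)$. Thus (H1) and (H2) hold.

Using $\|Mp\|^2=\rho^2\|p\|^2-\|Bp\|^2$ and $2\|u\|^2=\|p\|^2+\|q\|^2$, we find
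$$\|Su\|^2+\nu\|u\|^2=\|q-Bp\|^2+\frac{1-\rho^2}2\big(\|p\|^2-\|q\|^2\big).$$
The right-hand side is at most
$$\frac{1+\rho^2}2\big(\|p\|^2+\|q\|^2\big)+2\rho\|p\|\,\|q\|\le(1+\rho)^2\|u\|^2 .$$
Therefore $1+\|S\|^2/\nu\le(1+\rho)^2/(1-\rho)^2=\kappa_0$. Moreover,
$$2J(u)=\|q-Bp-g_0\|^2+2(1-\rho^2)(u^+,u^-)+\text{const}.$$
For $u\ge0$ the first two terms are nonnegative. By (5.5), both vanish at $u=(\max(w,0),\max(-w,0))$. This is therefore the optimal control, and (i) follows. The nonnegative functions $\eta$ and $x$ are among its components.

*4. The lower bound.* For $j\ge1$ and $t\in[0,1]$ write $\eta_j(t)=\eta(t+j)$ and $x_j(t)=x(t+j)$. Put $a_j=\varepsilon\lambda^{j-1}$ and $N_j=K^{j-1}$. Homogeneity gives
$$\eta_j=a_j\chi,\qquad x_{j+1}=\varepsilon^3\Phi(\eta_j,x_j).$$
On $[1/3,2/3]$ the functions $\xi_j=x_j/a_j$ therefore satisfy
$$\xi_1=(3t-1)^2,\qquad\xi_{j+1}=\Phi(1,\xi_j)/\delta .$$
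Call a subinterval of $[1/3,2/3]$ a *passage* of $\xi_j$ if $\xi_j$ equals $0$ at one end and $1$ at the other. By the intermediate value theorem and (5.3), each passage of $\xi_j$ contains $K$ passages of $\xi_{j+1}$ with disjoint interiors. Thus $\xi_j$ has $N_j$ passages with disjoint interiors.

Let $y_j=\min(x_j,\eta_j)$. Theorem 1 gives $\bar u\in H^{s_0}$, so Theorem 4 bounds $[y_j]_{s_0}$ uniformly in $j$. Since $\|y_j\|\le a_j$, Hölder's inequality for the Fourier coefficients gives
$$\|y_j'\|\le\|y_j\|^{1-1/s_0}[y_j]_{s_0}^{1/s_0}\le c\,a_j^{1-1/s_0}.\tag{5.6}$$

Now let $v$ be as in (ii), and let $j$ be the smallest index with $N_j\ge2N$. Let $v_j$ be the component of $v(\cdot+j)$ that corresponds to $x_j$. The function $v_j-a_j/2$ has at most $N$ knots and isolated zeros in total. Hence there are at least $N_j/2$ passages $I$ on each of which $v_j\ge a_j/2$ throughout or $v_j\le a_j/2$ throughout.

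In the first case start from the end of $I$ where $x_j=0$. In the second case start from the end where $x_j=a_j$. Stop when $y_j$ has changed by $a_j/4$ for the first time. On the subinterval obtained in this way, $|x_j-v_j|\ge a_j/4$. By the Cauchy–Schwarz inequality, its length is at least $(a_j/4)^2/\|y_j'\|_{L^2(I)}^2$. Summing over these passages and using the Cauchy–Schwarz inequality once more, we get
$$\|x_j-v_j\|^2\ge\Big(\frac{a_j}4\Big)^4\sum_I\frac1{\|y_j'\|^2_{L^2(I)}}\ge\Big(\frac{a_j}4\Big)^4\frac{(N_j/2)^2}{\|y_j'\|^2}.$$
With (5.6), (5.4) and $N_j\le2KN$ we conclude that
$$\|\bar u-v\|\ge c\,N_j\,a_j^{1+1/s_0}\ge c'N_j^{-s}\ge c''N^{-s}.\qquad\square$$

In this example the optimal control has the regularity required in [19] on every bounded interval. Nevertheless, neither knowledge of the switching points nor polynomials of high degree yield an order above $s$. By Theorems 1 and 3, the critical order for the class of problems with (H1), (H2) and $1+\|S\|^2/\nu\le\kappa_0$ is exactly $\sigma(\kappa_0)$.
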